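# Regret-Matching with Correlated Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorems asserting that adaptive play leads to correlated equilibrium assume that the players randomize independently. We ask what happens when their coins are themselves correlated. For the regret-matching procedure of Hart and Mas-Colell, we give upper and lower bounds on the long-run regret, for every correlation device, that match up to constant factors in the inertia parameter. Enough inertia yields exact convergence in every game if and only if each pair of signals has a bounded density relative to the product of its marginals. In particular, every finite device is harmless. In contrast, any dependence at all can destroy the convergence of the invariant-vector version of the procedure, and of a broad class of standard no-regret algorithms.

## 1. Introduction

The case for correlated equilibrium (Aumann [1974]) rests on the observation that players are seldom sealed off from one another. They read the same news and live through the same weather. If they are programs, they may draw on the same source of random bits.

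The dynamic case for the concept makes the opposite assumption. In Foster and Vohra [1997], in Hart and Mas-Colell [2000], and in the literature that followed, the common history is the only source of correlation. Given the history, the players randomize independently. This suggests a question: *Can correlated equilibrium be learned when the players' coins are correlated?*

We keep each player's rule as it is. After every history he plays each strategy with exactly the prescribed probability, so that an observer who checks any one player against the rule finds nothing wrong. However, he carries out his lottery with the help of a signal, and the signals of different players may be dependent.

The answer turns on inertia. Under *regret-matching*, a player leaves his current strategy for another with probability equal to the corresponding regret divided by a constant $\mu$. Our Main Theorem bounds the worst long-run regret from both sides, in terms of $\mu$ and of a single function of the device. This function measures how often two rare events, seen by two different players, can occur together.

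Three consequences stand out. First, there is a threshold. Let $K$ be the largest factor by which one player's signal can raise the probability of an event concerning another's. Convergence is guaranteed when $\mu$ is a large multiple of $K$, and can fail when $\mu$ is a small multiple of $K$. Second, natural devices with $K=\infty$, such as correlated normal signals, can defeat every fixed $\mu$. For normal signals, slowly growing inertia restores convergence. Third, the usual ranking of procedures is reversed. Regret-matching lacks the guarantee against arbitrary opponents that the standard no-regret algorithms enjoy, yet those algorithms can be upset by any dependence, however weak.

Section 2 gives the model and the Main Theorem. Section 3 proves an inequality showing that long-run regret comes only from periods in which several players switch together. Section 4 treats procedures without inertia, and Section 5 discusses related work. The remaining proofs are in two appendices.

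## 2. The Model and Main Result

Fix $n\ge2$ and $m\ge4$. A *game* has $n$ players, strategy sets $S^i$ with at most $m$ elements, and payoff functions $u^i:S\to[0,1]$, where $S=\prod_iS^i$. It is played in periods $t=1,2,\dots$. Write $h_t=(s_1,\dots,s_t)$ for the history and $z_t$ for its empirical distribution. The *regrets* of player $i$ are $R^i_t(j,k)=[D^i_t(j,k)]^+$, where

$$D^i_t(j,k)=\frac1t\sum_{\tau\le t:\ s^i_\tau=j}\big[u^i(k,s^{-i}_\tau)-u^i(s_\tau)\big].\tag{2.1}$$

The $D^i_t(j,k)$ are linear functions of $z_t$, and the correlated equilibria are the distributions at which they are all nonpositive. Hence $z_t$ converges to the set of correlated equilibria if and only if all regrets tend to zero.

*Regret-matching with inertia* $\mu\ge m$ starts arbitrarily, and then prescribes

$$p^i_{t+1}(k)=\frac1\mu R^i_t(s^i_t,k)\qquad(k\ne s^i_t),\tag{2.2}$$

with the remaining probability on $s^i_t$.

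**Definition.** A *device* is a random vector $\xi=(\xi^1,\dots,\xi^n)$ of signals, with values in arbitrary measurable spaces. A fresh, independent copy is drawn in each period. An *implementation* of a procedure consists of measurable maps $\tilde p^i(h_t,\xi^i)\in\Delta(S^i)$ such that

$$\mathbf E_\xi\big[\tilde p^i(h_t,\xi^i)\big]=p^i_{t+1}\quad\text{for every }h_t\text{ and }i .$$

Given the history and the signals, the players draw their strategies independently from the $\tilde p^i$.

Independent signals give the usual model. For a general device, put

$$K=\max_{i\ne l}\ \sup_{A,B}\frac{\mathbf P[\xi^i\in A,\ \xi^l\in B]}{\mathbf P[\xi^i\in A]\,\mathbf P[\xi^l\in B]}\in[1,\infty],$$

where the events have positive probability. Thus $K<\infty$ means that each pair of signals has a bounded density relative to the product of its marginals. More finely, for $0\le p\le1$ put

$$\kappa(p)=\max_{i\ne l}\ \sup_{f,g}\ \mathbf E\big[f(\xi^i)g(\xi^l)\big],$$

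where $f$ and $g$ take values in $[0,1]$ and have mean $p$.

Clearly $p^2\le\kappa(p)\le p$. Raising $f$ and $g$ toward 1 shows that $\kappa$ is nondecreasing, and that $\kappa(p)$ also bounds $\mathbf E[fg]$ when the means are at most $p$. Scaling them down shows that $\kappa(p)/p^2$ is nonincreasing. So $\kappa$ is continuous. Moreover $\kappa(p)/p^2\to K$ as $p\to0$: use multiples of indicators for the lower bound, and integrate over level sets for the upper bound. Finally, for $x>0$ let

$$\theta(x)=\max\{p\in[0,1]:\ \kappa(p)\ge xp^2\}.$$

Then $\theta(x)\le1/x$. Also $\theta(x)=0$ for $x>K$, and $\theta(x)>0$ for $x<K$.

For a given device, let $\varepsilon^*(\mu)$ be the smallest number such that, in every game and under every implementation of (2.2),

$$\limsup_{t\to\infty}\ \max_{i,j,k}R^i_t(j,k)\le\varepsilon^*(\mu)\quad\text{almost surely.}$$

> **Main Theorem.** *Let $C_1=10m^4n^2$. There is an absolute constant $C_0$ such that, for every device and every $\mu\ge m$,*
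> $$\mu\,\theta(C_0\mu)\ \le\ \varepsilon^*(\mu)\ \le\ \mu\,\theta(\mu/C_1).$$

> **Corollary.**
>
> (i) *If $\mu>C_1K$, then in every game and under every implementation, $z_t$ converges almost surely to the set of correlated equilibria. If $m\le\mu<K/C_0$, this conclusion is false. So some $\mu$ guarantees convergence if and only if $K<\infty$.*
>
> (ii) *$\varepsilon^*(\mu)\to0$ as $\mu\to\infty$ if and only if $\kappa(p)=o(p)$ as $p\to0$.*
>
> (iii) *If the signals are real and jointly normal, and the largest absolute correlation between two of them is $\rho\in(0,1)$, then $\varepsilon^*(\mu)=\mu^{-(1-\rho)/(2\rho)+o(1)}$.*

Both statements are proved in Appendix 1. We add some comments.

(1) Every finite device has $K<\infty$. If all players see the same $b$ fresh random bits in each period, then $K=2^b$, and the inertia needed is of order $2^b$. If they all see the same uniform number in $[0,1]$, then $\kappa(p)=p$, and $\varepsilon^*(\mu)\ge1/C_0$ for every $\mu$.

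(2) The bounds involve only pairs of signals. Dependence among three or more signals is unrestricted. Compare Theorem B below.

(3) With independent coins, $\mu$ has no bearing on whether the procedure converges. Here it decides the matter.

(4) The constants are not optimized. For independent signals, the theorem of Hart and Mas-Colell covers all $\mu\ge m$, whereas (i) requires $\mu>C_1$. The lower bound asserts failure with positive probability, in one fixed $4\times4$ game.

## 3. Regrets and Simultaneous Switches

In this section the dependence within a period is arbitrary, and the inertia may vary. Let $\mu_t\ge m$ be a nondecreasing sequence of numbers with $\sum_t\mu_t/t^2<\infty$. Consider any process of play that satisfies

$$\mathbf P[s^i_{t+1}=k\mid h_t]=R^i_t(s^i_t,k)/\mu_t\qquad\text{for all }i\text{ and }k\ne s^i_t.\tag{3.1}$$

Call period $t+1$ a *collision* if at least two players change strategy in it. Let $X_{t+1}$ be the number of players who change if there is a collision, and $0$ otherwise. Write $\|R\|^2=\sum_{j,k}R(j,k)^2$.

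> **Theorem A.** *Under (3.1), almost surely, for every player $i$,*
> $$\limsup_{T\to\infty}\|R^i_T\|^2\ \le\ 10m^3\,\limsup_{T\to\infty}\frac2{T^2}\sum_{t\le T}t\,\mu_t\,X_{t+1}.$$
> *The same holds with $\mathbf E[X_{t+1}\mid h_t]$ in place of $X_{t+1}$.*

**Remark.** For constant $\mu$ it follows that, almost surely, *$z_t$ converges to the set of correlated equilibria if and only if the collisions have density zero.* For "only if," note that vanishing regrets give vanishing switching probabilities, and apply the strong law for martingale differences.

Suppose now that play comes from a device, and that after $h_t$ each player switches with probability at most $\bar p$. Two given players then switch together with probability $\mathbf E[f(\xi^i)g(\xi^l)]\le\kappa(\bar p)$, where $f$ and $g$ are their switching probabilities given their signals. Since $X_{t+1}$ is at most the number of ordered pairs of distinct switching players,

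$$\mathbf E[X_{t+1}\mid h_t]\le n^2\kappa(\bar p).\tag{3.2}$$

Taking $\bar p=m/\mu_t$ in Theorem A gives at once:

> **Theorem A′.** *Suppose that $\kappa(p)=o(p)$, and replace $\mu$ in (2.2) by a sequence $\mu_t$ as above with $\mu_t\to\infty$. Then in every game and under every implementation, $z_t$ converges almost surely to the set of correlated equilibria.*

Thus one procedure, say with $\mu_t=m+\sqrt t$, serves for all such devices.

The proof of Theorem A needs a bound on the total distance traveled by the distribution of a Markov chain. The bound must not depend on the transition rates, since these will be regrets, which may vanish or be of very different sizes.

**Lemma.** *If $A$ is the generator of a continuous-time Markov chain with at most $m$ states, then for every state $j$,*

$$\sum_k\int_0^\infty\big|[Ae^{xA}](j,k)\big|\,dx\le10m^3 .$$

**Proof.** In this proof $\mathrm i=\sqrt{-1}$. For $\omega>0$ the matrix $\mathrm i\omega-A$ is strictly diagonally dominant, hence invertible. Suppose that $(\mathrm i\omega-A)f=g$ with $\|g\|_\infty\le1$, and put

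$$H(\alpha)=\max_j\operatorname{Re}(e^{-\mathrm i\alpha}f_j).$$

At a maximizing $j$ we have $\operatorname{Re}(e^{-\mathrm i\alpha}(Af)_j)\le0$, and hence $\omega\operatorname{Re}(\mathrm ie^{-\mathrm i\alpha}f_j)\le1$. So $H'\ge-1/\omega$, except at finitely many points of the circle. Since $H$ is periodic,

$$\int_0^{2\pi}|H'|\le4\pi/\omega\qquad\text{and}\qquad\max H-\min H\le2\pi/\omega .$$

The circle splits into at most $m$ arcs, one for each vertex of the convex hull of the $f_j$, and $H''=-H$ on each arc. If $b=\min H>0$, an arc of length $\ell$ therefore contributes at least $b\ell^2/4$ to $\int|H'|$. As $\sum\ell^2\ge4\pi^2/m$, we get $b\le4m/(\pi\omega)$. In all cases, then,

$$\omega\|f\|_\infty=\omega\max H\le4m/\pi+2\pi .$$

Consequently each entry of $A(\mathrm i\omega-A)^{-1}=\mathrm i\omega(\mathrm i\omega-A)^{-1}-I$ has modulus at most $5m$. By conjugation, this also holds for $\omega<0$.

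The function $y(x)=[Ae^{xA}](j,k)$, $x\ge0$, decays exponentially, and its Fourier transform is the entry just bounded. By Plancherel's theorem, the operator on $L^2(0,\infty)$ with kernel $y(x+x')$ has norm at most $5m$. By the semigroup property it has rank at most $m$. Its singular value decomposition therefore reads

$$y(x+x')=\sum_{r\le m}\sigma_r\,v_r(x)\,\tilde v_r(x'),$$

where $0\le\sigma_r\le5m$ and the $v_r,\tilde v_r$ are continuous unit vectors. Set $x'=x$. The Cauchy–Schwarz inequality gives $\int|y|=2\int|y(2x)|\,dx\le10m^2$. Now sum over $k$. ∎

**Proof of Theorem A.** Fix $i$, and put $M=10m^3$. For functions $\varphi$ on $S$ define

$$(L^l_t\varphi)(s)=\sum_kR^l_t(s^l,k)\big[\varphi(k,s^{-l})-\varphi(s)\big],\qquad L_t=\sum_lL^l_t .$$

Apply the convexity inequality $(x^+)^2-(y^+)^2\le2x^+(x-y)$ to $x=tD^i_t(j,k)$ and $y=(t-1)D^i_{t-1}(j,k)$. Summing over $j$, $k$ and $t$ gives

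$$\|R^i_T\|^2\le\frac2{T^2}\sum_{t\le T}t\,(L^i_tu^i)(s_t).\tag{3.3}$$

Fix $\lambda>0$, and let $\varphi_t=(\lambda-L_t)^{-1}L^i_tu^i$. The generators $L^l_t$ act on different coordinates, and so they commute. Hence

$$\varphi_t=\int_0^\infty e^{-\lambda x}\,L^i_te^{xL^i_t}\,e^{x(L_t-L^i_t)}\big(u^i-\tfrac12\big)\,dx .$$

The function $e^{x(L_t-L^i_t)}(u^i-\frac12)$ is bounded by $\frac12$ in absolute value. The Lemma, applied to player $i$'s generator, thus gives $|\varphi_t|\le M/2$, *whatever $\lambda$ is*. For fixed $\lambda$, $\varphi_t$ is a Lipschitz function of the regrets, so $\varphi_{t+1}-\varphi_t=O(1/t)$.

Next put

$$W_{t+1}=\sum_l\big[\varphi_t(s^l_{t+1},s^{-l}_t)-\varphi_t(s_t)\big].$$

Each summand involves the move of only one player. So (3.1) alone gives $\mu_t\mathbf E[W_{t+1}\mid h_t]=(L_t\varphi_t)(s_t)$.

If there is no collision, $W_{t+1}$ equals $\varphi_t(s_{t+1})-\varphi_t(s_t)$. If there is one, the two differ by a signed sum of $2X_{t+1}$ values of $\varphi_t$, and so by at most $MX_{t+1}$. Since $L^i_tu^i=\lambda\varphi_t-L_t\varphi_t$,

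$$(L^i_tu^i)(s_t)\le\frac{\lambda M}2+\mu_t\big[\varphi_t(s_t)-\varphi_t(s_{t+1})\big]+\mu_t\big(W_{t+1}-\mathbf E[W_{t+1}\mid h_t]\big)+M\mu_tX_{t+1}.$$

Substitute this into (3.3). The first term contributes $\lambda M/2$ in the limit. By summation by parts, the second contributes $O(\mu_T/T)$. This tends to zero, because $\mu_T/T\le\sum_{t\ge T}\mu_t/t^2$.

For the third term, note that $W_{t+1}$ is bounded and vanishes unless somebody switches. So $\mathbf E[W_{t+1}^2]=O(1/\mu_t)$, and the martingale

$$\sum_t\frac{\mu_t}t\big(W_{t+1}-\mathbf E[W_{t+1}\mid h_t]\big)$$

is bounded in $L^2$. It converges almost surely, and by Kronecker's lemma the third term contributes zero in the limit. The same argument applies to $X_{t+1}-\mathbf E[X_{t+1}\mid h_t]$. Letting $\lambda\to0$ along a sequence proves both assertions. ∎

## 4. The Case of No Inertia

Hart and Mas-Colell [2000, Section 3] study a second procedure, in which $p^i_{t+1}$ is any probability vector $q$ satisfying

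$$\sum_kq(k)R^i_t(k,j)=q(j)\sum_kR^i_t(j,k)\qquad\text{for all }j.\tag{4.1}$$

They prove that, with independent randomization, a player who uses it has regrets converging to zero almost surely, whatever the others do. The independence cannot be relaxed at all.

> **Theorem B.** *Suppose that the signals are not mutually independent. Then there are a game with at most four strategies per player, a procedure satisfying (4.1), and an implementation of it, such that with positive probability the largest regret converges to a positive limit.*

The next result covers many other algorithms. Call a rule *payoff-driven* if:

- the mixed action $p^i_{t+1}$ is a function of the past payoff vectors $u^i(\cdot,s^{-i}_\tau)$, $\tau\le t$, alone; and
- two strategies whose past payoffs coincide receive equal probability.

Call it *fast*, with constant $B>0$, if for all $T$ and all sequences of the others' play,

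$$\max_k\sum_{t\le T}\big[u^i(k,s^{-i}_t)-u^i(p^i_t,s^{-i}_t)\big]\le B\sqrt T .$$

Exponential weights with step size $t^{-1/2}$ has both properties (see Cesa-Bianchi and Lugosi [2006]). So does the swap-regret algorithm of Blum and Mansour [2007] built on it.

> **Theorem B′.** *Suppose that the signals are not mutually independent. After renumbering the players, there are a game with at most four strategies per player and a number $\eta>0$ with the following property. If all players use payoff-driven rules, and player 1's rule is fast with constant $B$, then under some implementation*
> $$\mathbf E\Big[\max_k\frac1T\sum_{t\le T}\big(u^1(k,s^{-1}_t)-u^1(s_t)\big)\Big]\ \ge\ \frac\eta8\,e^{-16B^2}\qquad\text{for all }T\ge16B^2 .$$

The quantity in brackets is at most 1. So with positive probability $z_t$ fails to converge even to the set of coarse correlated equilibria. Both theorems are proved in Appendix 2.

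The reason for the contrast with (2.2) is as follows. The procedures of this section keep randomizing substantially when their regrets are small, so correlation has an effect of fixed size. Under (2.2), regrets of size $\varepsilon$ produce switches at a rate of about $\varepsilon/\mu$, and collisions at a rate of at most about $K\varepsilon^2/\mu^2$. Theorem A then bounds $\varepsilon^2$ by a multiple of $K\varepsilon^2/\mu$. For large $\mu$ this forces $\varepsilon=0$.

## 5. Discussion

(a) The closest earlier work is the Main Theorem of Hart and Mas-Colell [2000] and its extension by Cahn [2004]. Cahn lets the opponents use other rules, provided that one move of a player has a vanishing effect on their *later* moves. Our concern is dependence *within* a period. Benaïm and Raimond [2010] analyze related Markovian learning rules by stochastic approximation. Faster procedures, such as that of Anagnostides et al. [2022], have guarantees stated for averages of products of mixed actions. We know of no earlier characterization of the dependence that an adaptive procedure can tolerate.

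(b) Simultaneous revisions are known to affect equilibrium selection under logit dynamics (Alós-Ferrer and Netzer [2010], Marden and Shamma [2012]). Hart and Mas-Colell themselves observe that, without a positive probability of staying put, two players may switch together forever in a coordination game. Theorem A shows that under (3.1) switching together is the only obstruction. Against reactive opponents, inertia can destroy no-regret guarantees; for a recent example see Zilberstein et al. [2026, Appendix B]. Our results exhibit a benefit that offsets this cost.

(c) Several tools are borrowed. The quadratic potential in (3.3) is that of Hart and Mas-Colell. Correcting a potential by the solution of a Poisson equation, as in Theorem A and Step M2, is standard in stochastic approximation (Benveniste, Métivier and Priouret [1990]). In the Lemma, the polygon argument adapts an idea of Dmitriev and Dynkin [1946], and the estimate by singular values is from Glover, Curtain and Partington [1988]. The change of measure in Theorem B′ is a familiar technique from regret lower bounds. The number $K$ is the coefficient $\psi^*$ of the theory of mixing (Bradley [2005]). The condition $\kappa(p)=o(p)$ is a version, for arbitrary rare events, of tail independence (see Ledford and Tawn [1996]).

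(d) Players who know that they share a finite public signal could run a separate procedure for each of its values. Our results concern players who treat the signal merely as a coin, and who may be unaware of any dependence.

(e) The implementation used for the lower bound is tailored to the device. Failure also occurs under the most ordinary way of sampling, the *threshold rule*: a player with strategies $\pm1$ plays $+1$ exactly when his signal exceeds the quantile that gives the prescribed probability.

> **Theorem C.** *Let four players have standard normal signals, forming two independent bivariate normal pairs with correlation $\rho\in(0,1)$. There is a game with two strategies per player such that, for almost every $\mu\ge2$, the following holds. After a suitable finite initial history, if (2.2) is implemented by the threshold rule, then with probability at least $1/2$ the largest regret converges to a positive limit.*

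The proof is in Appendix 2. Our positive results, like the original theorem, are unaffected by a finite initial history.

## Appendix 1. Proof of the Main Theorem

We first state the six steps, M1–M6, and then give a short guide and the proofs. We write $\pi(g)$ for the integral of $g$ with respect to $\pi$.

- *Step M1:* $\varepsilon^*(\mu)\le\mu\,\theta(\mu/C_1)$.

- *Step M2:* Let $x_t$ be a function of $h_t$ with values in a finite set, let $G$ be vector-valued, and put $w_t=\frac1t\sum_{\tau\le t}G(x_\tau)$. Suppose that whenever $w_t$ is in a neighborhood of $w^*$, the law of $x_{t+1}$ given $h_t$ is $Q_{w_t}(x_t,\cdot)$, where $Q_w$ is an irreducible stochastic matrix, smooth in $w$. Let $\pi_w$ be its invariant distribution, and put $F(w)=\pi_w(G)$. Suppose that $F(w^*)=w^*$, and that all eigenvalues of $DF(w^*)$ have real part less than 1. Then there is an open neighborhood $U$ of $w^*$ such that, for all large $T$, $\mathbf P[w_t\to w^*\mid h_T]\ge\frac12$ whenever $w_T\in U$.

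We now set up the example. Let $C_0\ge50$, $p=\theta(C_0\mu)$ and $\varepsilon=\mu p$. We may assume that $p>0$. Note that $p\le\varepsilon\le1/C_0$. Number the players so that the pair $1,2$ attains the maximum defining $\kappa(p)$, and give every other player a single strategy.

Each player $i=1,2$ chooses a *guess* $a^i=\pm1$ and a *coin* $c^i=\pm1$. He receives 1 if his guess equals the other's coin, and 0 otherwise. We regard $a$, $c$ and $ac$ as functions on $S^i$.

At a strategy $j$, the regret for changing only the coin is zero. For each of the two strategies $k$ with the opposite guess, $D^i_t(j,k)=\varepsilon w^i_t(j)$, where $w_t\in\mathbb R^8$ is the time average of

$$G^i_j(s)=-\mathbf 1_{\{s^i=j\}}\,a^ic^{3-i}/\varepsilon .$$

So (2.2) moves from $j$ to each such $k$ with probability $p\,[w^i_t(j)]^+$. For positive $w$, player $i$'s transition matrix is $I+pA^i$, where

$$A^i1=0,\qquad A^ia=-4w^ia,\qquad A^ic=-2w^ic,\qquad A^i(ac)=-2w^i\,ac .\tag{A.1}$$

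At a profile $s$, call $\hat s^i=(-a^i,a^{3-i})$ the *target* of player $i$. If both players move to their targets, both guess wrong. Define

$$(J\varphi)(s)=\varphi(\hat s^1,\hat s^2)-\varphi(\hat s^1,s^2)-\varphi(s^1,\hat s^2)+\varphi(s),\qquad\gamma=\frac{4\varepsilon p\,(3-4p)}{1+4\varepsilon}.$$

- *Step M3:* There is an implementation under which, whenever all coordinates of $w=w_t$ exceed $\frac12$, the transition matrix on $S$ is
$$Q_w=(I+pA^1)(I+pA^2)+\gamma J .$$
After every history, each profile that is possible under independent randomization remains possible. In particular, $Q_w$ is irreducible.

Define $F$ as in Step M2, with $x_t=s_t$, and let $w^*=(1,\dots,1)$.

- *Step M4:* $F(w^*)=w^*$.

- *Step M5:* If $C_0$ is a large enough absolute constant, all eigenvalues of $DF(w^*)$ have real part less than 1.

- *Step M6:* For every neighborhood $U$ of $w^*$, there are arbitrarily long histories of positive probability with $w_T\in U$.

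Step M1 is the upper bound. For the lower bound, the signals are used to make the players move to their targets together slightly too often (M3). The excess $\gamma$ is just enough to sustain regrets equal to $\varepsilon$ (M4). This state is stable (M5) and can be reached (M6). By M2, the largest regret converges to $\varepsilon=\mu\theta(C_0\mu)$ with positive probability, which proves the theorem.

• *Proof of Step M1:* Since $R^i_t(j,k)$ is at most the frequency of $j$, we have $\|R^i_t\|^2\le m$. Each player's switching probability is at most

$$\bar p_t=\sqrt m\,\max_i\|R^i_t\|/\mu\le1 .$$

Let $\bar p=\limsup\bar p_t$. Theorem A, (3.2), and the continuity and monotonicity of $\kappa$ give

$$\mu^2\bar p^2/m\le10m^3n^2\mu\,\kappa(\bar p)\quad\text{a.s.}$$

That is, $\kappa(\bar p)\ge(\mu/C_1)\bar p^2$. So $\bar p\le\theta(\mu/C_1)$, and the upper limit of every regret is at most $\mu\bar p$. ∎

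• *Proof of Step M2:* By Lyapunov's theorem there are a positive definite quadratic form $V$ in $w-w^*$ and constants $\beta,v>0$ such that

$$\nabla V(w)\cdot(F(w)-w)\le-\beta V(w)\quad\text{on }\{V\le2v\},$$

and this set lies in the given neighborhood. The function $k_w=Q_w[\nabla V(w)\cdot(G-F(w))]$ has $\pi_w$-mean zero. So there is a function $\psi_w$, smooth in $w$, with $\psi_w-Q_w\psi_w=k_w$. Put

$$V_t=V(w_t)+\big(\psi_{w_t}(x_t)+C\big)/t .$$

We have $w_{t+1}-w_t=(G(x_{t+1})-w_t)/(t+1)$. Hence, for large $t$ and $V(w_t)\le v$,

$$\mathbf E[V_{t+1}\mid h_t]\le V_t-\frac{\beta V(w_t)}{t+1}-\frac C{t(t+1)}+O(t^{-2}),$$

where the error term does not depend on $C$. Choose $C$ large enough to absorb this term and to ensure that $V_t\ge V(w_t)$.

Started at a large $T$, and stopped when $V(w_t)$ first exceeds $v$, the process $V_t$ is then a nonnegative supermartingale. Let $U=\{V<v/4\}$. For large $T$, $w_T\in U$ implies $V_T\le v/2$, so the probability of ever stopping is at most $\frac12$. On the complementary event, almost surely, $V_t$ converges and $\sum V(w_t)/(t+1)<\infty$. Together these force $V(w_t)\to0$. ∎

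• *Proof of Step M3:* Since $\kappa(p)\ge50\mu p^2$, there are $[0,1]$-valued $f$ and $g$ of mean $p$ with $\mathbf E[f(\xi^1)g(\xi^2)]\ge49\mu p^2$. Their covariance is at least $48\varepsilon p\ge4\gamma$. So for a suitable $\tau\in(0,1]$, the variables

$$e^1=\tau\,(f(\xi^1)-p)/2,\qquad e^2=(g(\xi^2)-p)/2$$

have mean zero, take values in $[-p/2,\frac12)$, and satisfy $\mathbf E[e^1e^2]=\gamma$.

If $w^i_t(s^i_t)>\frac12$, let player $i$ add $e^i$ to the probability of his target and subtract it from the probability of staying. Otherwise he ignores his signal. Both modified probabilities are positive: before the change, the first exceeds $p/2$ and the second is at least $1-2/\mu\ge\frac12$. Multiplying the two players' probabilities and taking expectations gives $Q_w$. ∎

• *Proof of Step M4:* Put $Y=a^1c^2$ and $Z=a^2c^1$, and write $\chi\otimes\chi'$ for $\chi(s^1)\chi'(s^2)$. When player $i$ moves to his target, $a$, $c$ and $ac$ change by $-2a^i$, by $a^{3-i}-c^i$ and by $-a^i(a^{3-i}+c^i)$, respectively. Therefore

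$$\begin{aligned}&J(a\otimes c)=-2(1-Y),&&J(c\otimes a)=-2(1-Z),\\&J(c\otimes c)=a^1a^2(1-Y)(1-Z),&&J(c\otimes ac)=-a^1(1+Y)(1-Z),\\&J(ac\otimes ac)=(1+Y)(1+Z).\end{aligned}\tag{A.2}$$

The construction has three symmetries: reversing $(a^1,c^2)$, reversing $(a^2,c^1)$, and exchanging the players. They act transitively on the eight coordinates of $w$. So every coordinate of $F(w^*)$ equals $-y/(4\varepsilon)$, where $y=\pi_{w^*}(Y)$. Invariance, (A.1) and (A.2) give

$$y=(1-4p)(1-2p)\,y-2\gamma(1-y).$$

By the choice of $\gamma$, the solution is $y=-4\varepsilon$. ∎

• *Proof of Step M5:* Expand $w^i$ and $F^i$ in the basis $\chi\in\{1,a,c,ac\}$, with coefficients $w^i_\chi$ and $F^i_\chi$. Then

$$F^1_\chi=-\pi_w\big(\chi(s^1)Y\big)/(4\varepsilon),\qquad F^2_\chi=-\pi_w\big(\chi(s^2)Z\big)/(4\varepsilon).$$

The two sign symmetries split $DF(w^*)$ into four $2\times2$ blocks, in the coordinates

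$$(w^1_1,w^2_1),\qquad(w^1_a,w^2_c),\qquad(w^2_a,w^1_c),\qquad(w^1_{ac},w^2_{ac}).$$

By the exchange symmetry, the middle two blocks are equal.

Put $b=\gamma/p=12\varepsilon+O(\varepsilon^2)$. Then $\pi_w$ is the normalized left null vector of $A^1+A^2+pA^1A^2+bJ$. This matrix annihilates constants, and $A^1+A^2$ has a simple zero eigenvalue. So the null vector is a smooth function of $(w,p,b)$ near $(w^*,0,0)$. At $b=0$ it is, for every $p$, the product distribution $\pi^0_w$ whose marginals are proportional to $1/w^i$.

Let $\pi'_w$ be its derivative in $b$ at $p=b=0$. Then $\pi'_w(A^1+A^2)=-\pi^0_wJ$, so

$$-(A^1+A^2)\psi=g\quad\text{implies}\quad\pi'_w(g)=\pi^0_w(J\psi).$$

Moreover, for $|g|\le1$,

$$-\frac{\pi_w(g)}{4\varepsilon}=-\frac{\pi^0_w(g)}{4\varepsilon}-3\pi'_w(g)+O(\varepsilon).\tag{A.3}$$

The error bound holds also for the first derivatives in $w$, and its constant is absolute.

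The table lists the cases needed. An unmentioned $w^i$ equals 1, and the last three rows hold up to $O(h^2)$.

| $w$ | Coefficient | $g$ | $\psi$ | $\pi'_w(g)$ |
|---|---|---|---|---|
| $w^1,w^2$ constant | $F^1_1$ | $a\otimes c$ | $g/(4w^1+2w^2)$ | $-2/(4w^1+2w^2)$ |
| $w^1=1+ha$ | $F^2_c$ | $c\otimes ac$ | $\frac14g-\frac h8\,ac\otimes ac$ | $h/4-h/8$ |
| $w^2=1+hc$ | $F^2_c$ | $c\otimes ac$ | $\frac14g-\frac h{12}\,c\otimes a$ | $h/4+h/6$ |
| $w^1=1+h\,ac$ | $F^1_{ac},F^2_{ac}$ | $c\otimes c$ | $\frac14g-\frac h{12}\,a\otimes c$ | $h/4+h/6$ |

The column $\psi$ follows from (A.1), and the last column from (A.2). For the latter, note that when $w^i=1+h\chi$, the density of $\pi^0_w$ relative to the uniform distribution is $1-h\chi(s^i)+O(h^2)$. Under the uniform distribution, $a^1,a^2,Y,Z$ are independent fair signs. In every row one marginal of $\pi^0_w$ is uniform, so $\pi^0_w(g)=0$.

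It remains to treat $F^1_a=-\pi_w(c^2)/(4\varepsilon)$. Player 2's marginal under $\pi_w$ is invariant for $I+pA^2$, so it is exactly proportional to $1/w^2$. Thus $F^1_a$ does not depend on $w^1$, and it equals $h/(4\varepsilon)$ when $w^2=1+hc$.

By (A.3) and the exchange symmetry, the three distinct blocks are, up to $O(\varepsilon)$ in each entry,

$$\begin{pmatrix}-2/3&-1/3\\-1/3&-2/3\end{pmatrix},\qquad\begin{pmatrix}0&1/(4\varepsilon)\\-3/8&-5/4\end{pmatrix},\qquad\begin{pmatrix}-5/4&-5/4\\-5/4&-5/4\end{pmatrix}.$$

Subtract the identity from each. For $\varepsilon$ below an absolute constant, each resulting matrix has negative trace and positive determinant. Since $\varepsilon\le1/C_0$, the claim follows. ∎

• *Proof of Step M6:* Call $t\varepsilon w^i_t(j)$ the *score* of strategy $j$. It rises by 1 when $j$ is played and guesses wrong, and falls by 1 when it is played and guesses right. A player may always stay. If his current strategy has a positive score, he may also move to either strategy with the opposite guess.

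There are four profiles at which both players are wrong. They have the form $\pm s,\pm s'$, and each strategy of each player occurs in exactly one of them. Start at $s$, spend $\ell$ periods there, and then spend $\ell$ periods at $-s$. For one period, let each player use whichever of these two strategies has the guess opposite to his guess in $s'$. Then spend $\ell$ periods at $s'$ and $\ell$ periods at $-s'$. All eight scores are now at least $\ell-1$.

Fix a closed walk from $-s'$, in which each player at each step either stays or reverses his guess, and whose empirical distribution is close to $\pi_{w^*}$. Such a walk is obtained by visiting all profiles and staying suitably long at each. By M4, we may assume that its average of $G$ is positive and lies in the interior of $U$. Take $\ell-1$ larger than its length. Then the walk can be repeated any number of times with all scores remaining positive, and $w_t$ approaches that average. ∎

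**Proof of the Corollary.** Part (i) follows from the properties of $\theta$ noted in Section 2.

For (ii), we must show that $x\theta(x)\to0$ as $x\to\infty$ if and only if $\kappa(p)=o(p)$. If $p=\theta(x)>0$, then $x\theta(x)\le\kappa(p)/p$ and $p\le1/x$. Conversely, if $\kappa(p)\ge\delta p$, then $x=\delta/p$ satisfies $x\theta(x)\ge\delta$.

For (iii), Gaussian hypercontractivity (Nelson [1973]) states that $\mathbf E[fg]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for functions of two jointly normal variables whose absolute correlation is at most $\rho$. Hence $\kappa(p)\le p^{2/(1+\rho)}$. On the other hand, two standard normal variables with correlation $\rho$ both exceed $x$ with probability $\exp(-x^2/(1+\rho)+O(x))$, and each does so with probability $\exp(-x^2/2+O(x))$. So $\kappa(p)=p^{2/(1+\rho)+o(1)}$, and $\theta(x)=x^{-(1+\rho)/(2\rho)+o(1)}$. ∎

## Appendix 2. Proofs of Theorems B, B′ and C

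For the first two theorems, let $\{1,\dots,d\}$ be a minimal set of players whose signals are not mutually independent. By centering and scaling suitable indicators, we obtain mean-zero functions $e^i$ of $\xi^i$ with

$$|e^i|\le\tfrac12,\qquad\mathbf E[e^1\cdots e^d]=-\eta<0 .$$

By minimality, the product of the $e^i$ over any nonempty proper subset has mean zero.

Each of these $d$ players chooses a guess $a^i=\pm1$ and a coin $c^i=\pm1$. He receives 1 if $a^i=\prod_{l\ne i}c^l$, and 0 otherwise. The remaining players have a single strategy.

**Proof of Theorem B.** Let $r^i_t(j)$ be the time average of $-\mathbf 1_{\{s^i=j\}}a^i\prod_{l\ne i}c^l$. As before, $D^i_t(j,k)$ equals $r^i_t(j)$ if $k$ has the opposite guess, and zero otherwise. If all the $r^i(j)$ are positive, the unique solution $q^i$ of (4.1) is proportional to $1/r^i$. Otherwise we choose the uniform distribution on $\{j:r^i(j)\le0\}$, which is a solution. Initial play is uniform.

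If $\min_jq^i(j)>\frac18$, let player $i$ play $j$ with probability $q^i(j)+e^i\chi^i(j)/4$. Here $\chi^i=a$ in periods congruent to $i$ modulo $d$, and $\chi^i=c$ in all other periods. If $\min_jq^i(j)\le\frac18$, he ignores his signal. Supports are unchanged. When all the $q^i$ are near uniform, the joint law is $\bigotimes_iq^i-\eta\bigotimes_i(\chi^i/4)$.

Apply Step M2 with $x_t=(s_t,\ t\bmod d)$ and $w_t=r_t$. Averaging over the $d$ residues gives

$$F^i_j(r)=\frac\eta{4d}-q^i(j)\,a(j)\prod_{l\ne i}q^l(c).$$

The vector $r^*$ with all coordinates equal to $\eta/(4d)$ is a fixed point, and $q^l(c)=0$ there. If $d\ge3$, then $DF(r^*)=0$. If $d=2$, the range of $DF(r^*)$ consists of perturbations in which each $r^i$ changes by a multiple of $a$. These leave $q^i(c)=0$, so $DF(r^*)^2=0$. In both cases all eigenvalues are zero.

It remains to reach a neighborhood of $r^*$. Player $i$ is wrong exactly when $a^ic^i=-\prod_lc^l$. In the first four periods, let players $2,\dots,d$ run in unison through their four strategies. Let player 1 choose his coin so that they are all wrong, and his guess so that he is right. After this, the mixed actions of players $2,\dots,d$ have full support. They can therefore make everybody wrong, period after period, until all of player 1's $r^1(j)$ are positive too.

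Now every profile is possible, as long as all the $r^i(j)$ stay positive. The profiles at which everybody is wrong use all strategies, so all the sums $t\,r^i_t(j)$ can be made as large as we wish. Then repeat a list of profiles whose average is close to $r^*$, as in Step M6. Step M2 completes the proof. ∎

**Proof of Theorem B′.** A player's coin does not affect his own payoff, so every prescribed mixed action is invariant under reversing the coin. Put $y_t=\prod_{l\ne1}c^l_t$ and $\nu_t=p^1_t(a)$. Then $\nu_t$ is a function of $y_1,\dots,y_{t-1}$.

Let player 1 multiply his prescribed probabilities by $1+e^1(a-\nu_t)$. Let each player $l=2,\dots,d$ multiply his by $1+e^lc$. This is an implementation. Under it the $y_t$ are independent fair signs, and

$$\mathbf E[a^1_ty_t\mid h_{t-1}]=\mathbf E_\xi\big[(\nu_t+e^1(1-\nu_t^2))\,e^2\cdots e^d\big]=-\eta\,(1-\nu_t^2).$$

The average regret in the theorem equals $\big(|\sum y_t|-\sum a^1_ty_t\big)/(2T)$. Its expectation is therefore at least $\frac\eta2\mathbf E[H]$, where

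$$H=\frac1T\sum_{t\le T}(1-\nu_t^2)\in[0,1].$$

Because player 1's rule is fast, $-\sum\nu_ty_t\le2B\sqrt T$ for every sequence of signs. Let $\beta=4B/\sqrt T\le1$. Consider the law of $(y_1,\dots,y_T)$ with density $\Lambda=\prod_t(1-\beta\nu_ty_t)$ relative to fair signs. Under this law, $y_t$ has conditional mean $-\beta\nu_t$. So $\beta\,\mathbf E[\Lambda\sum\nu_t^2]\le2B\sqrt T$, that is, $\mathbf E[\Lambda H]\ge\frac12$.

Also $\mathbf E[\Lambda^2]\le(1+\beta^2)^T\le e^{16B^2}$. The Cauchy–Schwarz inequality now gives $\mathbf E[H]\ge\mathbf E[H^2]\ge\frac14e^{-16B^2}$. ∎

**Proof of Theorem C.** Let the correlated pairs be $\{1,3\}$ and $\{2,4\}$. For $s\in\{\pm1\}^4$ put $u^i(s)=\frac12+\frac14s^i(\Gamma s)^i$, where

$$\Gamma s=(-s^3-s^4,\ -s^3-s^4,\ s^2-s^1,\ s^1-s^2).$$

Note that $\Gamma^2=0$. We apply Step M2 in the coordinates

$$\sigma^i=D^i(-,+)+D^i(+,-),\qquad\delta^i=D^i(-,+)-D^i(+,-).$$

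These are the time averages of $-\frac12s^i(\Gamma s)^i$ and $\frac12(\Gamma s)^i$.

For fixed positive regrets, the transition matrix is positive and smooth, and the two pairs move independently. The invariant mean of $s^i$ is $\delta^i/\sigma^i$. So the $\delta$-part of $F$ is $\frac12\Gamma\big((\delta^l/\sigma^l)_l\big)$. The $\sigma^i$-coordinate of $F$ is half the invariant covariance within $i$'s pair, plus $O(|\delta|^2)$.

Suppose that all eight regrets equal $\mu p$, so that $\delta=0$ and $\sigma^i=2\mu p$. Let $c_+$ be the probability that both signals of a pair lie in their upper $p$-tails. Let $c_-$ be the probability that the first lies in its upper $p$-tail and the second in its lower one. The pair passes from agreement to disagreement with probability $2(p-c_+)$, and back with probability $2(p-c_-)$. The covariance is therefore

$$v(p)=\frac{c_+-c_-}{2p-c_+-c_-},$$

and we have a fixed point of $F$ when $v(p)=4\mu p$.

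At such a point $DF$ is block triangular. Its $\delta$-block is a multiple of $\Gamma$, hence nilpotent. For each pair, its $\sigma$-block has two equal rows, and eigenvalues $0$ and $v'(p)/(4\mu)$.

Now $c_-\le p^2$ and $c_+=p^{2/(1+\rho)+o(1)}$, so $v(p)/p\to\infty$ as $p\to0$. Also $v<1$. Thus the equation $v(p)/p=4\mu$ has a smallest positive root, which is below $1/(4\mu)$. By Sard's theorem, for almost every $\mu$ the derivative of $v(p)/p$ at this root is nonzero, and hence negative. This says that $v'(p)<4\mu$.

Step M2 therefore applies. Take as initial history any sufficiently long one whose empirical distribution is close to the invariant distribution at this fixed point. ∎
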